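# When Hedged Announcements Express the Universal Modality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedged public announcement logic (HPAL), introduced by Belardinelli and Zhang, models belief contraction as the effect of announcing that something *might* be the case. Its language includes a universal modality, on which its reduction axioms rely. We ask whether the announcements can already express that modality, and answer the question over the models of every normal modal logic with finitely many agents. The universal modality can be eliminated from all formulas iff it can be eliminated from a single one, which says that the Moorean formula $p\wedge B_a\neg p$ is true somewhere for some agent $a$. With one agent, this happens iff the logic is valid on neither of two frames, of two and three worlds. If each agent obeys **KD4**, **KD45** or **S5**, the modality is eliminable, and we give an explicit translation. Over **K**, **KD5** and **K45** it is not. For finitely axiomatized logics, eliminability is decidable with one agent and undecidable with two or more.

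## 1 Introduction

Public announcements add no expressive power to basic modal logic [12], and neither do standard event models [3]. These updates create no new routes through a model, so the truth of a formula still depends only on the worlds reachable from the actual one. Belardinelli and Zhang [4] study an update of the opposite kind. After a *hedged* announcement that $\chi$ might be true, an agent who had ruled out $\chi$ considers every $\chi$-world possible. Since these worlds can lie anywhere in the model, their logic HPAL includes the universal modality $\forall$, and reduces to modal logic with $\forall$. This does not tell us what the announcements express on their own. Could $\forall$ be recovered from them?

There is an obvious way to try. To find out whether $\chi$ is true somewhere, announce that it might be, and check whether an agent now considers it possible. This works for factual $\chi$. But the announcement also changes beliefs at the worlds that it brings into view, so it can destroy the witness we were looking for. We may then search for indirect traces of the witness, using any combination of further announcements. The problem is to determine when some trace must remain.

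We solve this problem for the models of an arbitrary normal modal logic with finitely many agents. The logic constrains only the initial model, since an announcement need not preserve its axioms. We first show that a formula can escape all announcements only in a model with a particular Moorean configuration, which we call a *blindspot* (Theorem 4.3). From this we deduce that one Moorean sentence is the only obstacle to eliminating $\forall$ (Theorem 5.1). For one agent, the criterion becomes a test on two small frames (Theorem 5.2). For several agents, it is undecidable (Theorem 5.4).

One consequence concerns introspection. For agents with consistent beliefs, positive introspection makes $\forall$ redundant, while negative introspection does not. The counterexample involves an agent who has a belief and believes that she lacks it. Accommodating such agents was one of the motivations for HPAL.

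**Related literature.** The closest work is [4]. We use its reduction theorem and its notion of a preserved formula, and we start from its observation that $p\wedge B_a\neg p$ is self-refuting. Global modalities also appear in translations of other logics that add edges, such as graph modifier logic [2] and bridge logic [1]. Those translations express the update by means of the global modality, whereas our question goes in the other direction. Holliday and Icard [9] trace self-refutation under ordinary public announcements to Moorean formulas; see also [15]. We find a similar role for these formulas in a question of expressive power. The use of consistency and positive introspection against Moorean beliefs goes back to Hintikka [8], and the word *blindspot* is Sorensen's [13]. Our two-frame test is reminiscent of Makinson's theorem [11]. We use modal types as in Fine [6], and standard compactness and bounded morphism arguments [5].

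Results that come with a proof sketch are proved in full in the Appendix.

## 2 The HPAL framework

Fix a countably infinite set $At$ of atoms and a finite non-empty set $Ag$ of agents. The *doxastic language* $\mathcal L$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi .$$
The language $\mathcal L^{\div}$ of [4] adds $\forall\varphi$ and the contraction modality $[\div\varphi]\psi$. We write $\widetilde B_a$ and $\exists$ for the duals of $B_a$ and $\forall$. We write $[+\chi]$ for $[\div\neg\chi]$, read "after the announcement that $\chi$ might be true". The two dynamic modalities are interdefinable, and we take $[+\chi]$ as primitive.

Formulas are interpreted in Kripke models $\mathcal M=(W,R,V)$. The modality $B_a$ ranges over $R_a(u)$, and $\forall$ ranges over $W$. Let $[\![\chi]\!]$ be the set of worlds satisfying $\chi$ in $\mathcal M$. Then $\mathcal M,u\vDash[+\chi]\psi$ iff $\mathcal M^{+\chi},u\vDash\psi$, where $\mathcal M^{+\chi}=(W,R^{+\chi},V)$ and
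$$
R_a^{+\chi}(u)=\begin{cases}R_a(u)\cup[\![\chi]\!]&\text{if }R_a(u)\cap[\![\chi]\!]=\emptyset,\\ R_a(u)&\text{otherwise.}\end{cases}
$$
Every formula of $\mathcal L^{\div}$ is equivalent, on all Kripke models, to one without dynamic modalities [4, proof of Theorem 4.2]. Hence $\mathcal L^{\div}$ translates into first-order logic and is compact.

Let $\mathcal H$ be the fragment of $\mathcal L^{\div}$ in which $\forall$ does not occur, not even inside announcements. We write $\equiv_{\mathcal H}$ for agreement of pointed models on all formulas of $\mathcal H$.

We call each set $R_a(u)$ a *row at* $u$. A model is *serial* if no row is empty. A row *excludes* $\theta$ if it contains no $\theta$-world, and $\theta$ is *live* in a model if no row excludes it. A world *reaches* the rows at $u$ if some path, possibly of length zero, leads from it to $u$ along the agents' relations. Put
$$
\mathsf{Ex}\,\theta=\bigvee_{a}B_a\neg\theta,\qquad \Diamond^{\le0}\theta=\theta,\qquad \Diamond^{\le d+1}\theta=\theta\vee\bigvee_a\widetilde B_a\Diamond^{\le d}\theta .
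$$
So a world reaches a row excluding $\theta$ iff it satisfies $\Diamond^{\le d}\mathsf{Ex}\,\theta$ for some $d$. We often use the following immediate observation.

> **(O)** If $\chi$ is true nowhere in $\mathcal M$, then $\mathcal M^{+\chi}=\mathcal M$. Otherwise, every row of $\mathcal M^{+\chi}$ contains a world that satisfies $\chi$ in $\mathcal M$.

Let $\Lambda\subseteq\mathcal L$ be a normal modal logic. A *$\Lambda$-model* is a Kripke model in which all theorems of $\Lambda$ are true at all worlds. We do not assume that $\Lambda$ is Kripke complete. The class of $\Lambda$-models is closed under generated submodels. As $\Lambda$ is closed under substitution, the class is also closed under *reinterpretation*, that is, under giving each atom the extension of some formula of $\mathcal L$.

**Definition 2.1 (Eliminability).** The modality $\forall$ is *eliminable over* $\Lambda$ if every formula of $\mathcal L^{\div}$ is equivalent to some formula of $\mathcal H$ at all worlds of all $\Lambda$-models.

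Following [4], call $\theta$ *preserved* if $\theta\to[+\theta]\theta$ is valid on all Kripke models. Propositional formulas, for instance, are preserved. For preserved formulas, the obvious test works.

**Proposition 2.2.** *If $\theta$ is preserved, then $\exists\theta\leftrightarrow[+\theta]\widetilde B_a\theta$ is valid.*

*Proof.* Apply (O). If $\theta$ is true nowhere, both sides are false. Otherwise every updated row contains a world that satisfied $\theta$, and that world still does. $\square$

The Moorean formula $\mu_a=p\wedge B_a\neg p$ is not preserved. Indeed it is self-refuting [4, Proposition 5.2]. It can nevertheless leave a trace.

**Example 2.3.** The formula $\beta=\neg p\wedge B_a\neg p$ is preserved, because announcing it adds only $\neg p$-worlds (cf. [4, Proposition 5.4]). So $\delta=[+\beta]\widetilde B_a\beta$ expresses $\exists\beta$. If $R_a$ is serial and transitive, then
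$$\exists\mu_a\ \leftrightarrow\ \delta\wedge[+\mu_a]\neg\delta .$$
For if $\mu_a$ holds at some world, its $a$-successors satisfy $\beta$, while after the announcement $p$ is live and $\beta$ holds nowhere. If $\mu_a$ holds nowhere, the announcement does nothing, so the right side is false.

From now on we fix the atom $p$ and write $\mu=\bigvee_a\mu_a$.

## 3 Limitations of hedged announcements

Example 2.3 relies on consistency and positive introspection. Without them, there may be no trace at all.

**Example 3.1.** Let $p$ say that Alice's stove is on. It is off at $y$ and on at $z$, and at both worlds Alice has no opinion: $R_a(y)=R_a(z)=\{y,z\}$. At a third world $x$, the stove is on and $R_a(x)=\{y\}$. There Alice believes that it is off, although she takes herself to have no opinion.

Bob tries to reveal the existence of $x$ by a hedged announcement. If his formula is true at $y$, nothing happens, since every row contains $y$. If it is false at $y$ and true somewhere else, then afterwards every row contains a $p$-world, and $x$ has become bisimilar to $z$.

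The next definition isolates what matters in this example.

**Definition 3.2 (Moore model).** Given a model $\mathcal M$, let $Y$ be the set of worlds that reach a row excluding $p$. We call $\mathcal M$ a *Moore model* if:

- **(M1)** every atom has the same extension as $p$;
- **(M2)** either $p$ is true everywhere, or $\neg p$ is live;
- **(M3)** $p$ is true throughout $Y$;
- **(M4)** $\emptyset\ne Y\ne W$.

The set $W\setminus Y$ is closed under all the relations, so it carries a generated submodel $\mathcal M^-$.

**Theorem 3.3.** *Let $\mathcal M$ be a Moore model and $w\notin Y$. Then $(\mathcal M,w)\equiv_{\mathcal H}(\mathcal M^-,w)$, but $\exists\mu$ is true in $\mathcal M$ and false in $\mathcal M^-$.*

*Proof sketch.* As in Example 3.1, every announcement either does nothing or makes $p$ live. In the second case it erases all differences between $p$-worlds. $\square$

Two single-agent frames will be important.

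| Frame | Rows | Becomes a Moore model when all atoms are true exactly at |
|---|---|---|
| $\mathcal F_1$ | $R(x)=\emptyset$, $R(z)=\{z\}$ | $x,z$ |
| $\mathcal F_2$ | $R(x)=\{y\}$, $R(y)=R(z)=\{y,z\}$ | $x,z$ |

Either frame shows that $\forall$ is not eliminable over **K**.

## 4 Hidden formulas and blindspots

We now show that whenever a formula escapes detection, the model resembles Example 3.1. This section makes no assumptions on the accessibility relations.

**Definition 4.1 (Hidden formula).** A formula $\sigma\in\mathcal L$ is *hidden* in $(\mathcal M,w)$ if it is true somewhere in $\mathcal M$, and there is $(\mathcal M',w')\equiv_{\mathcal H}(\mathcal M,w)$ such that $\sigma$ is true nowhere in $\mathcal M'$.

**Definition 4.2 (Blindspot).** A formula $t\in\mathcal L$ is a *blindspot* of $(\mathcal M,w)$ if:

- **(a)** some row excludes $t$;
- **(b)** every world that reaches such a row satisfies $t$;
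- **(c)** $w$ reaches no such row.

Thus somebody somewhere believes $\neg t$, and every such belief is false. Moreover, $t$ is true even at the worlds from which such a belief can only be reached through a chain of doxastic possibilities.

**Theorem 4.3.** *If some formula is hidden in $(\mathcal M,w)$, then $(\mathcal M,w)$ has a blindspot $t$. If $\mathcal M$ is serial, we can choose $t$, together with a world $x$ satisfying $\mathsf{Ex}\,t$, so that:*

- **(d)** *every row reached by $x$ contains a $\neg t$-world.*

The proof needs control over how much an announcement disturbs the model. Fix a finite set $P$ of atoms. Up to equivalence, the formulas of $\mathcal L$ over $P$ of modal depth at most $n$ form a finite Boolean algebra, whose atoms we call *$n$-types*. Each world satisfies exactly one $n$-type. An $n$-type $t$ entails a unique $j$-type $t|j$ for each $j\le n$. To specify the $(n+1)$-type of a world is to specify its $0$-type and, for each agent, the set of $n$-types occurring in that agent's row. We say that announcing $\chi$ *fixes $n$-types* in $\mathcal M$ if every world has the same $n$-type in $\mathcal M$ and $\mathcal M^{+\chi}$.

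**Lemma 4.4.** *Suppose that $n=0$, or that the $(n-1)$-type of every $\chi$-world is live in $\mathcal M$. Then announcing $\chi$ fixes $n$-types in $\mathcal M$.*

*Proof.* We show by induction on $j\le n$ that $j$-types are fixed. For $j=0$, the valuation is unchanged. Suppose that $j<n$ and that $j$-types are fixed. A world added to a row has a live $(n-1)$-type, so its $j$-type already occurs in that row. Hence each row contains the same $j$-types as before, and $(j+1)$-types are fixed. $\square$

*Proof sketch of Theorem 4.3.* Take a hidden type $\tau$ of least depth $n+1$, and let $t=\tau|n$. Announcing a hidden formula cannot change the $\mathcal H$-theory of the pointed model. Together with minimality, this forces announcements of hidden types to fix $n$-types. Announcing $\tau$ therefore produces an equivalent model in which $t$ is live. If one of (a)–(d) failed, a suitable announcement would either reveal $\tau$ or distinguish that model from $\mathcal M$. $\square$

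## 5 Eliminating the universal modality

The blindspot given by Theorem 4.3 may have large modal depth. Over a logic, however, we may reinterpret $p$ as that formula. This leads to our main result.

**Theorem 5.1.** *For every normal modal logic $\Lambda\subseteq\mathcal L$, the following are equivalent.*

1. *$\forall$ is eliminable over $\Lambda$.*
2. *$\exists\mu$ is equivalent over $\Lambda$-models to a formula of $\mathcal H$.*
3. *No $\Lambda$-model is a Moore model.*
4. *No formula is hidden in any pointed $\Lambda$-model.*

*Proof.* Clearly 1 implies 2. If a Moore model $\mathcal M$ is a $\Lambda$-model, so is $\mathcal M^-$. Hence 2 implies 3 by Theorem 3.3.

To show that 3 implies 4, suppose that a formula is hidden in a pointed $\Lambda$-model $(\mathcal M,w)$. Let $t$ be the blindspot given by Theorem 4.3. There are two cases.

- *$\mathcal M$ has an empty row.* Reinterpret every atom as $\top$. The rows excluding $p$ are now the empty ones. They excluded $t$, so by (c), $w$ reaches none of them. The result is a Moore model.
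- *$\mathcal M$ is serial.* Take $x$ as in (d), reinterpret every atom as $t$, and pass to the submodel generated by $x$. Then (M1) holds by construction, (M2) by (d), and (M3) by (b). We have $x\in Y$, and $Y$ omits the $\neg p$-worlds, which exist by (d). So (M4) holds too.

In both cases we obtain a $\Lambda$-model that is a Moore model.

Finally, assume 4. For $\sigma\in\mathcal L$, let $\Gamma$ be the set of all $\gamma\in\mathcal H$ such that $\gamma\to\exists\sigma$ is valid on all Kripke models. Suppose that a pointed $\Lambda$-model satisfies $\exists\sigma$. As $\sigma$ is not hidden there, its $\mathcal H$-theory entails $\exists\sigma$. By compactness, it satisfies a member of $\Gamma$. So the set
$$\{\forall\lambda:\lambda\in\Lambda\}\cup\{\exists\sigma\}\cup\{\neg\gamma:\gamma\in\Gamma\}$$
is unsatisfiable. By compactness again, $\exists\sigma$ is equivalent over $\Lambda$-models to a finite disjunction of members of $\Gamma$.

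Now take any $\varphi\in\mathcal L^{\div}$. Remove its dynamic modalities and write $\forall$ as $\neg\exists\neg$. If $\exists\sigma$ is an innermost existential subformula, then $\varphi$ is equivalent to
$$(\exists\sigma\wedge\varphi[\top/\exists\sigma])\vee(\neg\exists\sigma\wedge\varphi[\bot/\exists\sigma]).$$
Repeating this familiar step (cf. [7]) yields a Boolean combination of formulas of $\mathcal L$ and formulas $\exists\sigma$ with $\sigma\in\mathcal L$. Replacing the latter by their equivalents in $\mathcal H$ proves 1. $\square$

### 5.1 One agent

With a single agent, every Moore model yields one of the two examples of Section 3.

**Theorem 5.2.** *Suppose $|Ag|=1$. Then $\forall$ is eliminable over a normal modal logic $\Lambda$ iff $\Lambda$ is valid on neither $\mathcal F_1$ nor $\mathcal F_2$.*

*Proof.* By Theorem 5.1, it suffices to show that $\Lambda$ has a Moore model iff it is valid on one of the two frames. Each frame carries a Moore model, which gives one direction.

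Conversely, let $\mathcal M$ be a $\Lambda$-model that is a Moore model. Choose a world $u$ whose row excludes $p$, and a world $w\notin Y$. By (M3), $p$ holds at $u$.

If $p$ is true everywhere, the row at $u$ is empty, and $w$ reaches no empty row. Send $u$ to $x$ and every world reachable from $w$ to $z$. This is a bounded morphism from the submodel generated by $\{u,w\}$ onto the Moore model on $\mathcal F_1$.

Otherwise $\neg p$ is live. The row at $u$ is then a non-empty set of $\neg p$-worlds. By (M3), these lie outside $Y$, and hence so does every world reachable from $u$ in at least one step. The row at each such world contains both a $p$-world and a $\neg p$-world. In the submodel generated by $u$, send $u$ to $x$, the $\neg p$-worlds to $y$, and the remaining worlds to $z$. This is a bounded morphism onto the Moore model on $\mathcal F_2$.

In either case the image is a $\Lambda$-model in which every world is definable. In $\mathcal F_1$ we use $B_a\bot$ and its negation. In $\mathcal F_2$ we use $\mu_a$, $\neg p$ and $p\wedge\widetilde B_ap$. Every valuation on the frame is therefore a reinterpretation, so $\Lambda$ is valid on the frame. $\square$

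For a finitely axiomatized single-agent logic, we can thus decide eliminability by checking the axioms on two finite frames. For example, $\forall$ is eliminable over the provability logic **GL**, since both frames contain a reflexive world.

### 5.2 Several agents

The same test applies to a *fusion* of copies of a single-agent logic, where each agent obeys that logic and there are no interaction axioms.

**Corollary 5.3.** *Let $\Lambda$ be the fusion of $|Ag|$ copies of a normal single-agent logic $\Lambda_0$. Then $\forall$ is eliminable over $\Lambda$ iff $\Lambda_0$ is valid on neither $\mathcal F_1$ nor $\mathcal F_2$. For the fifteen logics of the modal cube, the outcome is as follows.*

| $\Lambda_0$ | Is $\forall$ eliminable? |
|---|---|
| **KD4, KD45, KDB, KT, KTB, S4, S5** | Yes |
| **K, K4, K5, K45, KB, KB5** | No: valid on $\mathcal F_1$ |
| **KD, KD5** | No: valid on $\mathcal F_2$ |

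*Proof.* If $\Lambda_0$ is valid on one of the frames, giving its relation to every agent yields a Moore model of $\Lambda$. Conversely, take a Moore model of $\Lambda$, choose an agent with a row excluding $p$, and discard the other relations. The set $Y$ can only shrink, and it stays non-empty. So we obtain a Moore model of $\Lambda_0$. Theorems 5.1 and 5.2 now give the equivalence.

For the table, $\mathcal F_1$ is transitive, symmetric and Euclidean, but not serial. The frame $\mathcal F_2$ is serial and Euclidean, but not reflexive, transitive or symmetric. $\square$

Once interaction axioms are allowed, no test of this kind can work.

**Theorem 5.4.** *Suppose $|Ag|\ge2$. It is undecidable whether $\forall$ is eliminable over the normal modal logic generated by a given finite set of axioms.*

*Proof sketch.* We reduce from consistency of bimodal logics. We write axioms under which an empty row can occur only alongside a model of the given logic. If there is no such model, the axioms force **T** for every agent. If there is one, it extends to a Moore model. $\square$

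## 6 An explicit translation

The proof of Theorem 5.1 uses compactness and does not exhibit a translation. For the positive cases in the table, we can build one by iterating the idea of Example 2.3.

Fix a finite set $P$ of atoms and an agent $a$. For distinct $n$-types $s$ and $t$, let $\theta_{s,t}=s\wedge\Diamond^{\le1}\mathsf{Ex}\,t$. For $n$-types $s,t$ and $\chi\in\mathcal L$, define the following formulas of $\mathcal H$ by recursion on $n$. Empty disjunctions are $\bot$.
$$
\begin{aligned}
C(\chi,s)&=\bigvee_{j<n}\big(G_{s|j}\wedge[+\chi]\neg G_{s|j}\big),\\
G_t&=\bigvee_{s\ne t}\big([+\theta_{s,t}]\Diamond^{\le2}\mathsf{Ex}\,t\ \vee\ C(\theta_{s,t},s)\big),\\
E_t&=[+t]\widetilde B_at\ \vee\ C(t,t).
\end{aligned}
$$
The formula $G_t$ tests whether some row excludes $t$. The formula $C(\chi,s)$ says that announcing $\chi$ changes the outcome of such a test at a smaller depth.

**Theorem 6.1.** *Suppose that, for each agent, the normal modal logic $\Lambda$ contains **T**, or both **D** and **4**, or both **D** and **B**. Then $\exists t\leftrightarrow E_t$ holds throughout every $\Lambda$-model, for every type $t$.*

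*Proof sketch.* Either announcing $t$ fixes $n$-types, and the witness is seen directly, or it makes a shallower type live, and $C(t,t)$ detects the change. $\square$

Every $\sigma\in\mathcal L$ is equivalent to a finite disjunction of types. Together with the last step of the proof of Theorem 5.1, this translates all of $\mathcal L^{\div}$ into $\mathcal H$ over these logics.

## 7 Conclusion and future work

We have determined the normal modal logics over which hedged public announcements express the universal modality. They do so exactly when they can express that somebody, somewhere, falsely believes $\neg p$. The difficulty arises because a public announcement also acts at the worlds that it reveals. It disappears for the generalized event models of [4]. With $pre(e)=\top$, $pre(f)=\sigma$, $Q_a=\emptyset$ and $Q_a^+=\{(e,f)\}$, the formula $[\mathcal E,e]\widetilde B_a\top$ expresses $\exists\sigma$ on all models.

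Some questions remain. Theorem 4.3 gives a necessary condition for an individual model to hide a formula, and we have not characterized $\equiv_{\mathcal H}$ on arbitrary models. We also do not know whether it is decidable if a given formula of $\mathcal L^{\div}$ has an equivalent in $\mathcal H$ over **K**. Finally, the translation of Section 6 nests announcements more deeply as modal depth grows, and we do not know whether a fixed nesting depth suffices over **KD45** or **S5**.

## A Proofs

*Proof of Theorem 3.3.* Since $Y\neq\emptyset$, some world has a row excluding $p$. It satisfies $p$ by (M3), and hence satisfies $\mu$. In $\mathcal M^-$, $p$ is live, so $\mu$ is true nowhere.

For the equivalence, let $\mathfrak N$ be the class of models satisfying (M1), (M3) and the same alternative of (M2) as $\mathcal M$. It contains $\mathcal M$ and $\mathcal M^-$. Let $\mathcal C$ consist of one $p$-world under the first alternative, and of one $p$-world and one $\neg p$-world under the second. In $\mathcal C$, all relations are universal and all atoms agree with $p$. No announcement changes $\mathcal C$. For a world $u$ of a model in $\mathfrak N$, let $f(u)$ be the world of $\mathcal C$ that agrees with $u$ on $p$.

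We show by induction on $\varphi\in\mathcal H$ that, for all $\mathcal N\in\mathfrak N$ and all $u$ outside the set $Y$ of $\mathcal N$,
$$\mathcal N,u\vDash\varphi\quad\text{iff}\quad\mathcal C,f(u)\vDash\varphi .$$
The atomic and Boolean cases are immediate. For $B_a\psi$, the row $R_a(u)$ lies outside $Y$ and contains a $p$-world. Under the second alternative it also contains a $\neg p$-world. So $f$ maps it onto $\mathcal C$, and the induction hypothesis applies.

For $[+\chi]\psi$, there are three cases.

- If $\chi$ is true nowhere in $\mathcal N$, then $\mathcal N^{+\chi}=\mathcal N$.
- Suppose that $\chi$ is true at a $\neg p$-world. All $\neg p$-worlds lie outside $Y$, so by the induction hypothesis for $\chi$ they all satisfy $\chi$. As $\neg p$ is live, so is $\chi$, and again $\mathcal N^{+\chi}=\mathcal N$.
- Otherwise $[\![\chi]\!]$ is a non-empty set of $p$-worlds. By (O), $p$ is live in $\mathcal N^{+\chi}$. So $\mathcal N^{+\chi}\in\mathfrak N$, and its set $Y$ is empty.

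In each case the induction hypothesis for $\psi$ applies to $(\mathcal N^{+\chi},u)$. Since $\mathcal C^{+\chi}=\mathcal C$, this completes the induction. Hence $(\mathcal M,w)$ and $(\mathcal M^-,w)$ are both $\mathcal H$-equivalent to $(\mathcal C,f(w))$. $\square$

*Proof of Theorem 4.3.* Throughout, "hidden" means hidden in $(\mathcal M,w)$. We begin with two facts.

**(H1)** *If $\sigma$ is hidden, then $(\mathcal M^{+\sigma},w)\equiv_{\mathcal H}(\mathcal M,w)$.* Take $(\mathcal M',w')$ as in Definition 4.1. By (O), it satisfies $\varphi\leftrightarrow[+\sigma]\varphi$ for every $\varphi\in\mathcal H$. These formulas are in $\mathcal H$, so $(\mathcal M,w)$ satisfies them too.

**(H2)** *If a formula $\sigma$ over $P$ of depth at most $k$ is hidden, so is the $k$-type of each $\sigma$-world of $\mathcal M$.* This holds because that type entails $\sigma$.

Fix a finite $P$ containing the atoms of some hidden formula. By (H2) there is a hidden type. Choose one, $\tau$, of least depth. By Proposition 2.2, no propositional formula is hidden, so $\tau$ is an $(n+1)$-type for some $n\ge0$. By (H2), no formula over $P$ of depth at most $n$ is hidden. Let $t=\tau|n$, and let $x$ be a $\tau$-world of $\mathcal M$.

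**Claim.** *If $\rho$ is a hidden type, then $\rho|j$ is live in $\mathcal M$ for every $j<n$. Hence announcing $\rho$ fixes $n$-types in $\mathcal M$.*

Suppose not, and take the least $j<n$ such that $\rho|j$ is not live. By Lemma 4.4, announcing $\rho$ fixes $j$-types. By (O), $\rho|j$ is therefore live in $\mathcal M^{+\rho}$. So $\mathsf{Ex}(\rho|j)$ is true somewhere in $\mathcal M$ and nowhere in $\mathcal M^{+\rho}$. By (H1) it is hidden. But its depth is at most $j+1\le n$, a contradiction. The second part of the Claim follows by Lemma 4.4.

Let $\mathcal N=\mathcal M^{+\tau}$. By the Claim, every world has the same $n$-type in $\mathcal N$ as in $\mathcal M$. So $t$ is live in $\mathcal N$, and only $t$-worlds have been added to rows. By (H1), $(\mathcal N,w)\equiv_{\mathcal H}(\mathcal M,w)$.

*Condition (c).* Each formula $\Diamond^{\le d}\mathsf{Ex}\,t$ is false throughout $\mathcal N$, and hence is false at $(\mathcal M,w)$.

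*Condition (a).* We show that $\tau$ entails $\mathsf{Ex}\,t$. Otherwise, being an $(n+1)$-type, it entails $\neg\mathsf{Ex}\,t$. Then every row at a $\tau$-world already contains a $t$-world in $\mathcal M$, so it contains the same $n$-types in $\mathcal N$. Thus every $\tau$-world of $\mathcal M$ still satisfies $\tau$ in $\mathcal N$. By (O), $\mathcal N,w\vDash\widetilde B_a\tau$ for any agent $a$. Every pointed model $\mathcal H$-equivalent to $(\mathcal M,w)$ then contains a $\tau$-world, which contradicts the choice of $\tau$. In particular, $x$ satisfies $\mathsf{Ex}\,t$ in $\mathcal M$.

*Condition (b).* Suppose that $\mathcal M,u\vDash\neg t\wedge\Diamond^{\le d}\mathsf{Ex}\,t$. This formula is true nowhere in $\mathcal N$, so it is hidden. Let $\rho$ be the $(n+d+1)$-type of $u$. It entails this formula, and it is hidden by (H2).

By the Claim, announcing $\rho$ fixes $n$-types. It adds only $\neg t$-worlds, so every row that excluded $t$ still does. Since no edges are removed, every $\rho$-world of $\mathcal M$ satisfies $\Diamond^{\le d}\mathsf{Ex}\,t$ in $\mathcal M^{+\rho}$. By (O),
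$$\mathcal M^{+\rho},w\vDash\Diamond^{\le d+1}\mathsf{Ex}\,t.$$
By (H1), this contradicts (c).

*Condition (d).* Suppose that $\mathcal M$ is serial, and let $R_a(x)$ exclude $t$. Choose $y\in R_a(x)$. If $n\ge1$, choose it to have $(n-1)$-type $t|(n-1)$, which is possible by the Claim. Let $s$ be the $n$-type of $y$, so that $s\ne t$, and put $\chi=s\vee\tau$.

If $n\ge1$, then $\chi$ entails $t|(n-1)$, which is live in both $\mathcal M$ and $\mathcal N$. So for any $n$, Lemma 4.4 shows that announcing $\chi$ fixes $n$-types in both models. In particular, $t$ is live in $\mathcal N^{+\chi}$. Since $(\mathcal M,w)\equiv_{\mathcal H}(\mathcal N,w)$, we get
$$\mathcal M,w\vDash[+\chi]\neg\Diamond^{\le d}\mathsf{Ex}\,t\quad\text{for all }d.\tag{1}$$

Suppose that, in $\mathcal M$, $w$ reaches a row excluding $s$. This row also excludes $\tau$, by (c) and because $\tau$ entails $\mathsf{Ex}\,t$. So it receives $x$ when $\chi$ is announced. On the other hand, $R_a(x)$ contains the $\chi$-world $y$, so it is unchanged and still excludes $t$. This contradicts (1).

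Hence $(\mathcal M,w)$ satisfies $\neg\Diamond^{\le d}\mathsf{Ex}\,s$ for all $d$, and so does $(\mathcal N,w)$. The rows at $w$ exclude $\tau$ in $\mathcal M$, so they contain $x$ in $\mathcal N$. Now take any row reached by $x$ in $\mathcal M$. The corresponding row of $\mathcal N$ is reached by $w$, so it contains an $s$-world. As $n$-types are the same in both models and only $t$-worlds were added, this world was already in the row in $\mathcal M$. It satisfies $\neg t$, as required. $\square$

*Proof of Theorem 5.4.* We use Thomason's theorem that no algorithm decides, given a bimodal formula $\alpha$, whether the normal bimodal logic $\mathbf K_2\oplus\alpha$ generated by $\alpha$ is consistent ([14]; see also [10, Chapter 9]).

Write $\alpha$ with the modalities of two agents $a$ and $b$. Put $\varepsilon=B_a\bot$ and $o=\widetilde B_a\varepsilon$. Let $\alpha^o$ be the relativization of $\alpha$ to $o$, obtained by recursively replacing $B_i\psi$ with $B_i(o\to\psi)$. Let $\Lambda_\alpha$ be the normal logic generated by
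$$
\text{(i) }\ \varepsilon\to\widetilde B_bo,\qquad
\text{(ii) }\ o\to\alpha^o,\qquad
\text{(iii) }\ (\neg\varepsilon\wedge\neg o)\to(B_ip\to p)\quad(i\in Ag).
$$
Note that $\varepsilon$ and $o$ contain no atoms, so substitution does not affect them. By Theorem 5.1, it suffices to show that $\Lambda_\alpha$ has a Moore model iff $\mathbf K_2\oplus\alpha$ is consistent.

Suppose that $\mathbf K_2\oplus\alpha$ is inconsistent, and take a $\Lambda_\alpha$-model. If it had $o$-worlds, then by (ii) its restriction to them would satisfy every bimodal substitution instance of $\alpha$ everywhere. It would thus be a model of $\mathbf K_2\oplus\alpha$, which is impossible. So $o$ is true nowhere, and by (i) neither is $\varepsilon$. By (iii), $B_i\neg p\to\neg p$ holds everywhere for every $i$. Hence $\mu$ is true nowhere, and the model is not a Moore model.

Suppose instead that $\mathbf K_2\oplus\alpha$ is consistent. Take its canonical model and reinterpret every atom as $\top$. Call the result $\mathcal M_0$, and its worlds *old*. Add two worlds $*$ and $w$, at which all atoms are true, and extend the relations as follows:

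- add $*$ to the $a$-row at every old world;
- let $R_a(*)=\emptyset$, and let $R_b(*)$ be the set of old worlds;
- let every row at $w$ be $\{w\}$;
- let the rows of any further agents be empty at all worlds other than $w$.

In the new model, $\varepsilon$ holds exactly at $*$, and $o$ holds exactly at the old worlds. So all instances of (i) and (iii) hold everywhere.

For (ii), we associate with each $\psi\in\mathcal L$ a bimodal formula $\psi'$ such that an old world satisfies $\psi$ in the new model iff it satisfies $\psi'$ in $\mathcal M_0$. The map fixes atoms and commutes with the Boolean connectives and $B_b$. We let $(B_a\psi)'$ be $B_a\psi'$ if $\psi$ holds at $*$, and $\bot$ otherwise. For any further agent $c$, we let $(B_c\psi)'=\top$. At an old world, an instance $\alpha^o(\psi_1,\dots,\psi_k)$ then has the truth value of $\alpha(\psi_1',\dots,\psi_k')$ in $\mathcal M_0$, and so it is true.

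The new model is therefore a $\Lambda_\alpha$-model. All atoms are true everywhere, $*\in Y$ and $w\notin Y$, so it is a Moore model. $\square$

*Proof of Theorem 6.1.* First, every $\Lambda$-model satisfies
$$\exists\,\mathsf{Ex}\,t\ \to\ \exists(\neg t\wedge\Diamond^{\le1}\mathsf{Ex}\,t).\tag{2}$$
Indeed, suppose that $B_i\neg t$ holds at $u$. Given **T**, $u$ itself is a witness. Given **D**, choose $v\in R_i(u)$, which satisfies $\neg t$. With **4** it satisfies $B_i\neg t$, and with **B** it satisfies $\widetilde B_iB_i\neg t$. In both cases it is a witness.

We now prove the following statements for all $n$-types $s$ and $t$, by induction on $n$.

- **(I)** Suppose that $\chi\in\mathcal L$ entails $s$ and is true somewhere in a $\Lambda$-model $\mathcal M$. Then announcing $\chi$ fixes $n$-types in $\mathcal M$, or $C(\chi,s)$ holds throughout $\mathcal M$.
- **(II)** $G_t\to\exists\,\mathsf{Ex}\,t$ holds in all Kripke models.
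- **(III)** $\exists\,\mathsf{Ex}\,t\to G_t$ holds in all $\Lambda$-models.

For (I), if every $s|j$ with $j<n$ is live, Lemma 4.4 applies. Otherwise take the least $j<n$ such that $s|j$ is not live. By (III) at depth $j$, $G_{s|j}$ holds throughout $\mathcal M$. By Lemma 4.4 and (O), $s|j$ is live in $\mathcal M^{+\chi}$. By (II) at depth $j$, which does not require a $\Lambda$-model, $G_{s|j}$ is false throughout $\mathcal M^{+\chi}$. So $C(\chi,s)$ holds throughout $\mathcal M$.

For (II), suppose that $\mathsf{Ex}\,t$ is true nowhere. Then no $\theta_{s,t}$ is true anywhere, so announcing it changes nothing. Every disjunct of $G_t$ is therefore false.

For (III), suppose that $\mathsf{Ex}\,t$ is true somewhere in a $\Lambda$-model. By (2), so is $\theta_{s,t}$ for some $n$-type $s\ne t$. If $C(\theta_{s,t},s)$ holds throughout the model, we are done. Otherwise, by (I), announcing $\theta_{s,t}$ fixes $n$-types. It adds only $\neg t$-worlds, so every world that satisfied $\theta_{s,t}$ still satisfies $\Diamond^{\le1}\mathsf{Ex}\,t$. By (O), $[+\theta_{s,t}]\Diamond^{\le2}\mathsf{Ex}\,t$ holds everywhere, and hence so does $G_t$.

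Finally, let $t$ be an $n$-type and take a $\Lambda$-model. If $t$ is true nowhere, announcing it changes nothing, and both disjuncts of $E_t$ are false. If $t$ is true somewhere, apply (I) with $\chi=s=t$. Either $C(t,t)$ holds everywhere, or $n$-types are fixed and $[+t]\widetilde B_at$ holds everywhere by (O). $\square$
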